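# Multicoding Is Optimal for Classes of Noisy State-Dependent Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolte, Özgür and Permuter found the capacity region of the state-dependent Z-interference channel with noncausal state information at the interfering transmitter, assuming that all links are deterministic and that the interfered receiver is injective. We extend their theorem in two directions, both for finite alphabets. First, we keep the Z topology and injectivity but let the interference be noisy. We find the capacity region whenever the desired signal can mask the noise. This covers every deterministic cross link, every modulo-additive receiver, and the linear deterministic model with arbitrary noise on the bit levels reached by the desired signal. The direct link of the informed transmitter may be deterministic, or it may be arbitrary if its receiver also knows the state. Second, we keep the interference deterministic but drop the Z topology. We find the capacity region for any number of pairs with noisy injective receivers, when each transmitter produces one interference signal and the states are independent and known to their own pairs. In both cases the probability of correct decoding decays exponentially outside the capacity region.

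## I. Introduction

Exact capacity results for the discrete memoryless interference channel need structure. The Han–Kobayashi region [2] is optimal for the injective deterministic channels of El Gamal and Costa [3], for their $K$-user version [4], and for the noisy Z-channels of Liu and Goldsmith [5], but it is not optimal in general [6]. Less is known when a transmitter has noncausal state information. That transmitter can use its knowledge to serve its own receiver, as in Gel'fand–Pinsker coding [7], and also to shape the interference it causes.

Kolte, Özgür and Permuter [1] solved this problem for the injective deterministic state-dependent Z-interference channel (S-D Z-IC). Their encoder draws its interference from a coordination codebook that carries no message. Their capacity theorem [1, Theorem 3] needs a noiseless cross link, a noiseless direct link, and interference in one direction only. It continues to hold if the first receiver is told the state. We relax each of the three requirements.

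Our first result, Theorem 2, concerns the Z-channel with noisy interference. For every injective channel we give inner and outer bounds that differ in one inequality. They coincide when the desired signal can mask the noise. If the direct link is deterministic, no receiver needs the state, and the result shows that the inner bound of [1, Theorem 2] is tight well beyond deterministic channels. If the first receiver knows the state, the direct link is arbitrary. Noise changes the optimal scheme: in an example, a lossy description of the interference strictly beats both the choice made in [1] and treating interference as noise.

Our second result, Theorem 4, allows deterministic interference in both directions and among any number of pairs. Each pair knows its own independent state, and the receivers are injective but may be noisy. This theorem contains [1, Theorem 3] and the capacity theorems of [3] and [4]. Both results come with an exponential strong converse, which also strengthens the theorem of [1] on its original class of channels.

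Other work on interference channels with state includes Gaussian channels in the strong and very strong regimes [8]. A related line studies transmitters that know another user's message [9]. Without states, the tradeoff between rate and caused interference was studied in [10], and an exponential strong converse under strong interference was proved in [11].

We borrow several ideas. The coordination codebook is from [1], and we analyze it with the likelihood encoder [12]. The converse for noisy interference starts from the Körner–Marton identity, as in [5]. With states this produces two different auxiliary random variables, and we choose between them in a code-dependent way, following Lapidoth and Wang [13]. The strong converses combine wringing [14] with the change of measure of Tyagi and Watanabe [15].

### Organization

Section II defines the channels and Section III gives the coding scheme. Section IV treats the noisy Z-channel, and Section V treats interference in several directions. Section VI extends the first result to the full class of [5], and Section VII lists what remains open.

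## II. Model

Alphabets are finite and logarithms are binary. We write $\mathbf X=(X_1,\dots,X_K)$ and $X_{\mathcal J}=(X_j)_{j\in\mathcal J}$. The typical set $\mathcal T_\epsilon^{(n)}$, the joint typicality lemma and the support lemma are as in [16].

### A. Interference Channel with Local States

There are $K$ pairs and a memoryless channel $\prod_k p(y_k|\mathbf x,\mathbf s)$. The state sequences $S_1^n,\dots,S_K^n$ are mutually independent, and each is i.i.d. with $p(s_k)>0$. The messages are independent of each other and of the states, and $M_k$ is uniform on $[1:\lceil 2^{nR_k}\rceil]$. Encoder $k$ maps $(M_k,S_k^n)$ to $X_k^n$. Unless we say otherwise, decoder $k$ observes $(Y_k^n,S_k^n)$.

Let $P_c$ be the probability that all messages are decoded correctly. The capacity region $\mathcal C$ is the closure of the set of rate tuples for which $P_c\to1$ is possible. The *exponential strong converse holds outside* a set if, for every $\mathbf R$ outside it, there is $\gamma>0$ such that $P_c\le2^{-n\gamma}$ for all codes of rate $\mathbf R$ and all large $n$.

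### B. Injective Semideterministic S-D Z-IC

Here $K=2$, $S_1=S$, and $S_2$ is constant. The channel is

$$Y_1\sim p(y_1|x_1,s),\qquad Z\sim p(z|x_1,s),\qquad Y_2=y_2(X_2,Z),$$

with $Y_1$ and $Z$ conditionally independent given $(X_1,S)$. Injectivity means that $Z=g(X_2,Y_2)$ for some function $g$. Fix a variable $T$ that is both a function of $Z$ and a function of $(X_1,S)$. It is the noiseless part of the interference, and it may be constant.

We call the channel *masked* if for every pmf $p(x_2)$ there is a pmf $p^*(x_2)$ with the following properties, for every law of $(X_1,S)$ independent of $X_2$:

- Replacing $p$ by $p^*$ decreases neither $H(Y_2)$ nor $H(Y_2|T)$.
- Under $p^*$, we have $I(X_1,S;Y_2|T)=0$.

Two families satisfy this condition.

1. *Deterministic interference.* If $Z=T$, take $p^*=p$. When $Y_1$ is deterministic as well, this is the channel of [1].

2. *Additive channels.* Let $Y_2=X_2+Z$ in a finite abelian group with a subgroup $G$. Suppose that $\mathcal X_2$ is a union of cosets of $G$ and that the coset $T=Z+G$ is determined by $(X_1,S)$. Let $p^*$ be the law of $X_2$ plus an independent uniform element of $G$. Adding an independent variable cannot lower either entropy, and the new output law depends on $Z$ only through its coset.

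Taking $G$ to be the whole group gives every modulo-additive receiver, with arbitrary $p(z|x_1,s)$. Taking $G=\mathcal X_2\subseteq\mathbb F_2^L$ gives the linear deterministic model with arbitrary noise on the levels that $X_2$ reaches.

### C. Injective $K$-Pair Channel with Deterministic Interference

Transmitter $k$ produces the interference $T_k=t_k(X_k,S_k)$. Receiver $k$ is affected by a set $\mathcal I_k\subseteq[1:K]\setminus\{k\}$ of transmitters and observes

$$Y_k\sim p(y_k|x_k,s_k,t_{\mathcal I_k}).$$

Injectivity means that $T_{\mathcal I_k}=g_k(X_k,S_k,Y_k)$ with probability one, for some function $g_k$.

## III. The Multicoding Scheme

### A. Results

For $\mathcal J\subseteq\mathcal I_k$, write $\mathcal J^c=\mathcal I_k\setminus\mathcal J$.

**Theorem 1.** *Consider any channel of Section II-A. Choose sets $\mathcal I_k\subseteq[1:K]\setminus\{k\}$, numbers $\rho_k\ge0$, and a pmf $p(q)\prod_kp(s_k)p(v_k,x_k|s_k,q)$. Put $r_k=\rho_k+I(V_k;S_k|Q)$. Then $\mathbf R\in\mathcal C$ if, for all $k$ and all $\mathcal J\subseteq\mathcal I_k$,*

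$$
\begin{aligned}
R_k+\sum_{j\in\mathcal J}r_j&\le I(X_k,V_{\mathcal J};Y_k|S_k,V_{\mathcal J^c},Q),\\
R_k+\sum_{j\in\mathcal J}r_j&\le \rho_k+I(X_k,V_{\mathcal J};Y_k|S_k,V_k,V_{\mathcal J^c},Q).
\end{aligned}\tag{1}
$$

The next lemma connects our model to that of [1], where the decoders have no state information.

**Lemma 1.** *If $Y_k$ is a function of $(X_k,S_k)$, then withholding $S_k^n$ from decoder $k$ does not change the capacity region.*

### B. Proof of Theorem 1

A decoder with $R_k=0$ cannot err. Lower each positive rate slightly and raise every $\rho_j$ by a much smaller amount. We may then assume that all $\rho_j>0$ and that (1) is strict whenever $R_k>0$. Let $N_k=\lceil2^{nr_k}\rceil$.

*Codebook Generation.* Draw $q^n$ i.i.d. from $p(q)$. For each $k$, draw $N_k$ independent coordination codewords $v_k^n(l)$ from $\prod_ip(v_k|q_i)$. Given $s_k^n$, define the weights

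$$w_k(l)=\prod_{i=1}^n\frac{p(s_{ki}|v_{ki}(l),q_i)}{p(s_{ki})}.$$

Independently for each $(m,s_k^n)$, draw an index $l=l_k(m,s_k^n)$ with probability proportional to $w_k(l)$. Then draw $x_k^n(m,s_k^n)$ from $\prod_ip(x_k|v_{ki}(l),s_{ki},q_i)$. If all weights vanish, make both choices arbitrarily.

*Encoding.* Encoder $k$ sends $x_k^n(m_k,s_k^n)$.

*Decoding.* Decoder $k$ looks for the unique $m$ such that

$$\big(q^n,\,s_k^n,\,v_k^n(l_k(m,s_k^n)),\,x_k^n(m,s_k^n),\,(v_j^n(l_j))_{j\in\mathcal I_k},\,y_k^n\big)\in\mathcal T_\epsilon^{(n)}$$

for some indices $(l_j)_{j\in\mathcal I_k}$.

*Probability of Error.* By symmetry, assume that all messages equal 1. Let $L_k=l_k(1,S_k^n)$ and $\Lambda_k=N_k^{-1}\sum_lw_k(l)$, where the weights are evaluated at the actual state.

We compare the true law $P$ with a law $P^*$ defined as follows. The indices $L_k$ are uniform and independent of each other and of the coordination codebooks. The pair $(S_k^n,X_k^n)$ is drawn from $\prod_ip(s_k,x_k|v_{ki}(L_k),q_i)$. The entries for the other messages and the channel outputs are generated as before. Multiplying out the two laws gives $dP^*/dP=\prod_k\Lambda_k$.

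Fix $0<\eta<\min_k\rho_k$ and put $\Gamma_k=2^{n(I(V_k;S_k|Q)+\eta)}$. Under $P$, given $(Q^n,S_k^n)$, the weights are i.i.d. with mean one. Truncating them at $\Gamma_k$ and bounding the variance of the truncated average gives

$$\mathsf E|\Lambda_k-1|\le\sqrt{\Gamma_k/N_k}+2P^*\{w_k(L_k)>\Gamma_k\}.$$

Both terms vanish, the second by the law of large numbers. Hence $\prod_k\Lambda_k\to1$ in probability, and the total variation between $P$ and $P^*$ tends to zero. We may therefore work under $P^*$.

Under $P^*$ the transmitted tuple is i.i.d., and given $Q^n$ the unselected coordination codewords are independent of it. With probability tending to one, the transmitted tuple is typical, $\Lambda_k\ge1/2$, and $w_k(L_k)\le\Gamma_k$. On this event, a message $m\ne1$ selects index $l$ with conditional probability at most $2w_k(l)/N_k$.

Fix $m\neq1$ and indices $(l_j)$, and let $\mathcal J=\{j\in\mathcal I_k:l_j\ne L_j\}$. There are two cases.

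- *Message $m$ selects an index other than $L_k$.* Sum over these indices and average over their codewords, using $p(v_k^n|q^n)w_k=p(v_k^n|s_k^n,q^n)$. Given the transmitted tuple and the other users' codebooks, the resulting sub-probability law of $m$'s pair $(v_k^n,x_k^n)$ is at most $2\prod_ip(v_k,x_k|s_{ki},q_i)$. By the joint typicality lemma, the decoder's test is passed with probability at most
$$2\cdot2^{-n(I(X_k,V_{\mathcal J};Y_k|S_k,V_{\mathcal J^c},Q)-\delta(\epsilon))}.$$
Here we used the independence of the users given $Q$, and the independence of $V_k$ from the other variables given $(X_k,S_k,Q)$.

- *Message $m$ selects $L_k$.* This has probability at most $2\cdot2^{-n(\rho_k-\eta)}$. Its input sequence is then a fresh draw from $\prod_ip(x_k|v_{ki}(L_k),s_{ki},q_i)$, so the test is passed with conditional probability at most
$$2^{-n(I(X_k,V_{\mathcal J};Y_k|S_k,V_k,V_{\mathcal J^c},Q)-\delta(\epsilon))}.$$

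For each $\mathcal J$ there are at most $2^{nR_k}\prod_{j\in\mathcal J}N_j$ choices of $m$ and $(l_j)$. For small $\epsilon$ and $\eta$, the union bound vanishes by (1). ∎

### C. Proof of Lemma 1

The case $R_k=0$ is trivial. Otherwise take a code with $P_c\ge1-\epsilon$ and $N$ messages for user $k$. For each $s_k^n$, let $\mathcal G(s_k^n)$ be the set of messages that decoder $k$ recovers. These messages produce distinct outputs.

Let $\phi$ be a uniformly random map from $\mathcal Y_k^n$ to $[1:N']$, where $N'=\lceil2^{n(R_k-\eta)}\rceil$ and $0<\eta<R_k$. Put $M'=\phi(Y_k^n)$. Given $s_k^n$, the mass that $\mathcal G(s_k^n)$ contributes to any value of $M'$ has variance at most $1/(NN')$ over $\phi$. So the expected $\ell_1$ distance between the conditional law of $M'$ and the uniform law is at most

$$\sqrt{N'/N}+2\big(1-|\mathcal G(s_k^n)|/N\big).$$

Averaging over $S_k^n$, we can fix a $\phi$ for which $(M',S_k^n)$ is within $\sqrt{N'/N}+2\epsilon$ of a pair with $M'$ uniform and independent of $S_k^n$.

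Given a new uniform message $m'$ and the state, the new encoder draws $M_k$ from its conditional law given $(M',S_k^n)=(m',s_k^n)$, or arbitrarily if this is undefined. It then sends the old codeword. The new decoder outputs $\phi(Y_k^n)$ and does not use the state. The joint law of all variables moves by at most $\sqrt{N'/N}+2\epsilon$, so all decoders remain reliable. Finally, fix the best realization of the encoder's randomness. ∎

## IV. The Z-Interference Channel with Noisy Links

### A. Results

Let $\mathcal R$ be the set of rate pairs satisfying

$$R_1\le I(X_1;Y_1|S,Q),\tag{2a}$$

$$R_2\le I(X_2;Y_2|V,Q),\tag{2b}$$

$$R_2\le I(V,X_2;Y_2|Q)-I(V;S|Q),\tag{2c}$$

$$R_1+R_2\le I(X_1;Y_1|V,S,Q)+I(V,X_2;Y_2|Q)-I(V;S|Q)\tag{2d}$$

for some pmf $p(q)p(s)p(v,x_1|s,q)p(x_2|q)$. By injectivity,

$$
\begin{aligned}
I(X_2;Y_2|V,Q)&=H(Y_2|V,Q)-H(Z|V,Q),\\
I(V,X_2;Y_2|Q)&=H(Y_2|Q)-H(Z|V,Q).
\end{aligned}\tag{3}
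$$

Let $\overline{\mathcal R}$ be defined in the same way, with (2b) replaced by

$$R_2\le H(Y_2|T,Q)-H(Z|V,Q).\tag{4}$$

In both regions it suffices to take $|\mathcal V|\le|\mathcal X_1||\mathcal S|+3$ and $|\mathcal Q|\le4$. To see this, apply the support lemma for each $q$, preserving $p(x_1,s|q)$ and the entropies $H(Y_2|V)$, $H(Z|V)$, $H(S|V)$ and $H(Y_1|S,V)$. Then apply it to $Q$, preserving the four bounds.

**Theorem 2.** *Consider an injective semideterministic S-D Z-IC whose state is known to encoder 1 and decoder 1.*

1. *We have $\mathcal R\subseteq\mathcal C\subseteq\overline{\mathcal R}$, and the exponential strong converse holds outside $\overline{\mathcal R}$.*
2. *If the channel is masked, then $\mathcal C=\mathcal R=\overline{\mathcal R}$.*
3. *If $Y_1$ is a function of $(X_1,S)$, both statements also hold when only encoder 1 knows the state.*

**Remark 1.** For any pmf, the right side of (4) exceeds that of (2b) by at most $I(X_1,S;Y_2|T,Q)$. This follows from

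$$H(Y_2|V,Q)\ge H(Y_2|X_1,S,Q)=H(Y_2|T,Q)-I(X_1,S;Y_2|T,Q).\tag{5}$$

**Remark 2.** For deterministic $Y_1$, the region $\mathcal R$ is the inner bound of [1, Theorem 2] with $U=Y_1$, so the contribution in that case is the converse. If also $Z=T$, then $V=T$ gives the region of [1, Theorem 3]. No other $V$ does better there, because

$$
\begin{aligned}
I(X_2;Y_2|V,Q)&\le H(Y_2|T,Q),\\
H(T|V,Q)+I(V;S|Q)&\ge I(T;S|Q)+H(T|V,S,Q),\\
H(Y_1|V,S,Q)&\le H(Y_1|T,S,Q)+H(T|V,S,Q).
\end{aligned}
$$

### B. Conditioning on Correct Decoding

Both strong converses use the following lemma, which applies to any channel of Section II-A and is proved in the Appendix. Put $A_k=(M_k,S_k^n)$ and $A=(A_1,\dots,A_K)$. Let $Q$ be uniform on $[1:n]$ and independent of everything else. A symbol without a time index denotes its value at time $Q$.

**Lemma 2.** *Suppose that codes of rate $\mathbf R$ have $P_c=2^{-o(n)}$ along an infinite sequence of blocklengths. Then there are events $\mathcal E$, on which all messages are decoded correctly, such that the following hold for every $k$ under $\tilde P=P(\cdot|\mathcal E)$.*

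*(a) $D(\tilde P\|P)=o(n)$.*

*(b) $\sum_jH(A_j)-H(A)=o(n)$, $\;H(M_k|S_k^n)\ge nR_k-o(n)$, and $H(S_k^n)\ge nH(S_k|Q)-o(n)$.*

*(c) $H(Y_k^n|A)\ge nH(Y_k|\mathbf X,\mathbf S,Q)-o(n)$.*

*(d) The law of $(Q,\mathbf X,\mathbf S)$ is within $o(1)$ in total variation of $p(q)\prod_jp(s_j)\tilde P(x_j|s_j,q)$.*

*(e) Let $F_i$ consist of $A$, the outputs of all receivers other than $k$, and $Y_k^{i-1}$. Then*

$$\frac1n\sum_i\tilde{\mathsf E}\,\big\|\tilde P(Y_{ki}=\cdot\,|F_i)-p(\cdot\,|\mathbf X_i,\mathbf S_i)\big\|_1=o(1).$$

*The same holds with $Y_{k,i+1}^n$ in place of $Y_k^{i-1}$.*

The *nominal pmf* is the product pmf in (d) followed by the true channel. By (d) and (e), the law of $(Q,\mathbf X,\mathbf S,Y_k)$ is within $o(1)$ of its nominal version.

We transfer entropies between the two laws with the Alicki–Fannes inequality [17]. If two pmfs of $(U,W)$ are at $\ell_1$ distance $\tau\le1$, their values of $H(U|W)$ differ by at most $4\tau\log|\mathcal U|+2h(\tau)$, where $h$ is the binary entropy function. This bound does not depend on the alphabet of $W$.

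To prove an exponential strong converse outside a set, it suffices to show that every $\mathbf R$ satisfying the hypothesis of Lemma 2 belongs to that set.

### C. Proof of Theorem 2

*Achievability.* Apply Theorem 1 with $\mathcal I_1=\emptyset$, $\mathcal I_2=\{1\}$, $V_1=V$, constant $V_2$, and

$$\rho_1=\big(R_1-I(X_1;Y_1|V,S,Q)\big)^+,\qquad\rho_2=0.$$

Then (1) reduces to (2), so $\mathcal R\subseteq\mathcal C$.

*Converse.* Assume the hypothesis of Lemma 2. Until Step 5, all quantities are computed under $\tilde P$.

**Step 1: the interfered pair.** Under $P$, the message $M_2$ is independent of $Z^n$. Hence $I(M_2;Z^n)\le D(\tilde P\|P)=o(n)$. On $\mathcal E$, the output $Y_2^n$ determines $M_2$, then $X_2^n$, and then $Z^n$ and $T^n$. Therefore

$$nR_2+H(Z^n)\le H(Y_2^n)+o(n)\le nH(Y_2|Q)+o(n).\tag{6}$$

Subtracting $H(T^n)$ from both sides of the first inequality gives

$$nR_2+H(Z^n|T^n)\le H(Y_2^n|T^n)+o(n)\le nH(Y_2|T,Q)+o(n).\tag{7}$$

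**Step 2: the informed pair.** Put $e=H(Y_1|X_1,X_2,S,Q)$. On $\mathcal E$, the pair $(S^n,Y_1^n)$ determines $M_1$. By (b) and (c),

$$
\begin{aligned}
H(S^n,Y_1^n)&=H(S^n)+H(M_1|S^n)+H(Y_1^n|M_1,S^n)\\
&\ge n\big[H(S|Q)+R_1+e\big]-o(n).
\end{aligned}\tag{8}
$$

The left side is at most $nH(S,Y_1|Q)$, so

$$R_1\le H(Y_1|S,Q)-e+o(1).\tag{9}$$

**Step 3: two lower bounds on the interference entropy.** Let $U^n$ be any sequence and let $W_i=(T^n,U^{i-1},Z_{i+1}^n)$. Then

$$
\begin{aligned}
H(Z^n)-H(U^n)&\ge H(Z^n|T^n)-H(U^n|T^n)\\
&=\sum_i\big[H(Z_i|W_i)-H(U_i|W_i)\big].
\end{aligned}\tag{10}
$$

The inequality holds because $T^n$ is a function of $Z^n$. The equality is the Körner–Marton identity: the $i$th summand equals $H(U^{i-1},Z_i^n|T^n)-H(U^i,Z_{i+1}^n|T^n)$, so the sum telescopes.

The choices $U=S$ and $U=(S,Y_1)$ give the auxiliaries

$$V_i'=(T^n,S^{i-1},Z_{i+1}^n),\qquad V_i''=(V_i',Y_1^{i-1}).$$

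For $V\in\{V',V''\}$, define

$$f(V)=H(Z|V,Q)+I(V;S|Q),\qquad c(V)=H(Y_1|V,S,Q)-e.$$

Combining (10) with (b) for the first choice, and with (8) for the second, gives

$$
\begin{aligned}
\tfrac1nH(Z^n)&\ge f(V')-o(1),\\
\tfrac1nH(Z^n)&\ge f(V'')+R_1-c(V'')-o(1).
\end{aligned}\tag{11}
$$

Both auxiliaries contain $(T^n,Z_{i+1}^n)$. So for either of them,

$$H(Z^n|T^n)=\sum_iH(Z_i|T^n,Z_{i+1}^n)\ge nH(Z|V,Q).\tag{12}$$

**Step 4: one auxiliary suffices.** Let $V$ be whichever of $V'$ and $V''$ has the smaller value of $f$. Since $V'$ is a function of $V''$, we have $c(V)\ge c(V'')$ in either case. Hence both inequalities in (11) hold with $V$ in place of $V'$ and $V''$. Substituting them into (6), and (12) into (7), we obtain

$$
\begin{aligned}
R_2&\le H(Y_2|T,Q)-H(Z|V,Q)+o(1),\\
R_2&\le H(Y_2|Q)-f(V)+o(1),\\
R_1+R_2&\le c(V)+H(Y_2|Q)-f(V)+o(1).
\end{aligned}\tag{13}
$$

**Step 5: return to the true channel.** Extend the nominal pmf by the kernel $\tilde P(v|x_1,s,q)$. It then has the form required for $\overline{\mathcal R}$.

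The variable $V_i$ is a function of $(A,Y_2^n,Y_1^{i-1})$. By (d) and the forward version of (e) for receiver 1, the law of $(Q,V,X_1,S,Y_1)$ is within $o(1)$ of its nominal version.

The variable $V_i$ is also a function of $(A,Y_1^n,Y_{2,i+1}^n)$, and $Z_i=g(X_{2i},Y_{2i})$. By (d) and the backward version of (e) for receiver 2, the same is true of $(Q,V,X_1,S,Z)$.

Every term of (9) and (13) is a combination of conditional entropies of fixed-alphabet variables. Each of these is computed from one of the two marginals above or from $(Q,\mathbf X,S,Y_k)$. By the Alicki–Fannes inequality, (9) and (13) therefore hold under the nominal pmf.

Under that pmf, $e=H(Y_1|X_1,S,Q)$ and $c(V)=I(X_1;Y_1|V,S,Q)$. By (3), the four inequalities are then (2a), (4), (2c) and (2d), up to $o(1)$. Reduce the alphabets of $V$ and $Q$ and pass to a convergent subsequence of pmfs. This gives $(R_1,R_2)\in\overline{\mathcal R}$ and proves part 1.

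*Masked channels.* Take a point of $\overline{\mathcal R}$ and a pmf that witnesses it. For each $q$, replace $p(x_2|q)$ by the corresponding $p^*$. The four bounds depend on $p(x_2|q)$ only through $H(Y_2|Q)$ and $H(Y_2|T,Q)$, so they remain valid. Now $I(X_1,S;Y_2|T,Q)=0$, and (5) shows that (4) implies (2b). Thus $\overline{\mathcal R}\subseteq\mathcal R$, which proves part 2.

*No state at decoder 1.* Lemma 1 shows that the capacity region is unchanged. The strong converse carries over because a decoder may ignore the state. This proves part 3. ∎

### D. Example: Stuck Symbols and a Noisy Cross Link

Let the inputs be binary. The state takes the values $0,1,*$ with probabilities $\lambda/2,\lambda/2,1-\lambda$, and only encoder 1 knows it. Let

$$Y_1=\begin{cases}X_1,&S=*,\\ S,&S\ne*,\end{cases}\qquad Y_2=X_2\oplus Y_1\oplus N,$$

where $N\sim\mathrm{Ber}(\beta)$ is independent noise. Write $a\star\beta=a(1-\beta)+(1-a)\beta$.

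**Theorem 3.** *For $0<\lambda<1$ and $0<\beta<1/2$, the largest value of $R_2$ in the capacity region is*

$$1-\min_{0\le\theta\le1/2}\Big\{\lambda\big(1-h(\theta)\big)+h\big((\lambda\theta)\star\beta\big)\Big\}.\tag{14}$$

*Neither endpoint attains the minimum.*

*Proof.* The channel is modulo-additive with $Z=Y_1\oplus N$. By Theorem 2, the largest $R_2$ is $1-\min[H(Z|V)+I(V;S)]$, where $Q$ has been absorbed into $V$.

Given $V=v$, let $a_v\le b_v$ be the conditional probabilities of the two stuck states, and let $c_v$ be that of $*$. Each value of $Y_1$ has conditional probability at least $a_v$, so $H(Z|V=v)\ge h(a_v\star\beta)$.

The function $h(a\star\beta)-H(a,b,c)$ is convex on the simplex. Indeed, it equals $h(\beta)-H(S'|Z')$, where $S'\sim(a,b,c)$ and $Z'$ is the indicator of the first value of $S'$ added modulo 2 to $N$. The average of $(a_v,b_v,c_v)$ is $(\lambda\theta,\lambda(1-\theta),1-\lambda)$ for some $\theta\le1/2$. Jensen's inequality gives

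$$H(Z|V)-H(S|V)\ge h\big((\lambda\theta)\star\beta\big)-h(\lambda)-\lambda h(\theta).$$

Adding $H(S)=h(\lambda)+\lambda$ shows that (14) is an upper bound.

For equality, let $X_1=V$, where $V$ is a uniform bit when $S=*$ and otherwise equals $S$ flipped with probability $\theta$. Finally, the derivative of the expression in braces tends to $-\infty$ as $\theta\to0$ and is positive at $\theta=1/2$. ∎

**Remark 3.** The endpoint $\theta=1/2$ is the best value of (2c) with constant $V$, that is, with interference treated as noise. The endpoint $\theta=0$ is the best value when $V$ is the noiseless interference $Y_1$, as in [1], because $I(Y_1;S|Q)\ge\lambda$. For $\lambda=1/2$ and $\beta=0.1$, these give about $0.119$ and $0.031$ bits, while $\theta=1/4$ gives about $0.184$ bits.

## V. Interference in Several Directions

### A. Results

**Theorem 4.** *For the injective $K$-pair channel of Section II-C, with independent states known to their own pairs, $\mathcal C$ is the set of rate tuples that satisfy (1) with $V_k=T_k$, for some $\rho_1,\dots,\rho_K\ge0$ and some pmf $p(q)\prod_kp(s_k)p(x_k|s_k,q)$. It suffices to take $|\mathcal Q|\le\sum_k2^{|\mathcal I_k|+1}$. The exponential strong converse holds outside $\mathcal C$.*

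For two pairs that interfere with each other, the parameters $\rho_k$ can be eliminated. For $\{k,j\}=\{1,2\}$, put

$$
\begin{aligned}
a_k&=I(X_k;Y_k|S_k,T_k,T_j,Q),& c_k&=I(X_k,T_j;Y_k|S_k,T_k,Q)-I(T_j;S_j|Q),\\
b_k&=I(X_k;Y_k|S_k,T_j,Q),& d_k&=I(X_k,T_j;Y_k|S_k,Q)-I(T_j;S_j|Q).
\end{aligned}
$$

**Corollary 1.** *For two pairs, $\mathcal C$ is the union, over the pmfs in Theorem 4, of the regions*

$$
\begin{aligned}
R_k&\le\min\{b_k,d_k\},\qquad k=1,2,\\
R_1+R_2&\le\min\{a_1+d_2,\;a_2+d_1,\;c_1+c_2\},\\
2R_1+R_2&\le a_1+d_1+c_2,\\
R_1+2R_2&\le a_2+d_2+c_1.
\end{aligned}
$$

With constant states and deterministic outputs, this is the region of El Gamal and Costa [3]. With $T_2$ and $S_2$ constant and deterministic outputs, it is the region of [1, Theorem 3], and Lemma 1 then removes the state from decoder 1.

### B. Proof of Theorem 4

*Achievability.* This is Theorem 1 with $V_k=T_k$.

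*Converse.* Assume the hypothesis of Lemma 2 and work under $\tilde P$. Define

$$\rho_k=\tfrac1nH(T_k^n|S_k^n)\in[0,\log|\mathcal T_k|].$$

By (b) and the bound $H(S_j^n|T_j^n)\le nH(S_j|T_j,Q)$,

$$H(T_j^n)=n\rho_j+I(T_j^n;S_j^n)\ge n\big[\rho_j+I(T_j;S_j|Q)\big]-o(n)=nr_j-o(n).\tag{15}$$

Fix $k$ and $\mathcal J\subseteq\mathcal I_k$. The quantity $\sum_jH(A_j)-H(A)$ cannot increase when each $A_j$ is replaced by a function of itself. So (b) gives

$$H(A_k,T^n_{\mathcal I_k})\ge H(A_k)+\sum_{j\in\mathcal I_k}H(T_j^n)-o(n).$$

Let $G=(S_k^n,T^n_{\mathcal J^c})$. Subtracting $H(G)\le H(S_k^n)+\sum_{j\in\mathcal J^c}H(T_j^n)$ and using (b) and (15), we obtain

$$H(M_k,T^n_{\mathcal J}|G)\ge n\Big[R_k+\sum_{j\in\mathcal J}r_j\Big]-o(n).\tag{16}$$

Conditioning on $T_k^n$ as well lowers the left side by at most $H(T_k^n|S_k^n)=n\rho_k$.

On $\mathcal E$, the pair $(Y_k^n,S_k^n)$ determines $M_k$, then $X_k^n$, and then $T^n_{\mathcal I_k}$ by injectivity. Hence

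$$
\begin{aligned}
H(M_k,T^n_{\mathcal J}|G)&=H(Y_k^n|G)-H(Y_k^n|M_k,T^n_{\mathcal J},G)\\
&\le H(Y_k^n|G)-H(Y_k^n|A)\\
&\le n\big[H(Y_k|S_k,T_{\mathcal J^c},Q)-H(Y_k|\mathbf X,\mathbf S,Q)\big]+o(n),
\end{aligned}\tag{17}
$$

where the last step uses (c). The same chain holds with $(G,T_k^n)$ in place of $G$, and then $T_k$ joins the conditioning in the first single-letter entropy.

Transfer these inequalities to the nominal pmf by the Alicki–Fannes inequality. There $H(Y_k|\mathbf X,\mathbf S,Q)=H(Y_k|X_k,S_k,T_{\mathcal I_k},Q)$, so (16) and (17) give both lines of (1) up to $o(1)$.

After the terms $I(T_j;S_j|Q)$ are moved to the right, the inequalities involve $\sum_k2^{|\mathcal I_k|+1}$ averages over $Q$. The support lemma gives the cardinality bound. Passing to a convergent subsequence of the pmfs and the $\rho_k$ completes the proof. ∎

*Proof of Corollary 1.* For $\{k,j\}=\{1,2\}$, the conditions (1) read

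$$R_k\le b_k,\qquad (R_j-a_j)^+\le\rho_j\le d_k-R_k,\qquad \rho_j-\rho_k\le c_k-R_k.$$

They confine $(\rho_1,\rho_2)$ to the intersection of a rectangle and a strip. This intersection is nonempty exactly when, for both choices of $(k,j)$,

$$(R_j-a_j)^+\le d_k-R_k,\qquad R_1+R_2\le c_1+c_2,\qquad (R_j-a_j)^++R_1+R_2\le c_k+d_j.$$

Expand the positive parts. The inequality $R_1+R_2\le c_k+d_j$ is redundant because $d_j\ge c_j$, and the remaining inequalities are those stated. ∎

## VI. Extension to the Liu–Goldsmith Class

Liu and Goldsmith [5] do not assume injectivity. Their two conditions on $p(y_2|x_1,x_2,s)$, with $(X_1,S)$ in the role of the interfering input, are as follows.

1. For every $n$ and every law of $(X_1^n,S^n)$, the entropy $H(Y_2^n|X_2^n=x_2^n)$ does not depend on $x_2^n$.
2. Let $\tau$ be the maximum of $H(Y_2)$ over independent $(X_1,S)$ and $X_2$. A single pmf $p^*(x_2)$ attains $\tau$ for every law of $(X_1,S)$.

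**Theorem 5.** *Under these two conditions, the S-D Z-IC $p(y_1|x_1,s)p(y_2|x_1,x_2,s)$ with state known to encoder 1 and decoder 1 has capacity region $\mathcal R$. If $Y_1$ is a function of $(X_1,S)$, decoder 1 does not need the state.*

*Proof.* Achievability follows from Theorem 1 and Lemma 1 as before. For the converse, work under the original law of a reliable code. As in [5], fix an input $\bar x_2$ and adjoin the output $Z^n$ of the channel $p(y_2|x_1,\bar x_2,s)$, driven by independent noise. Fano's inequality and the first condition give

$$nR_2\le H(Y_2^n)-H(Y_2^n|X_2^n)+o(n)\le n\tau-H(Z^n)+o(n).$$

Fano's inequality also gives (8) and (9). Steps 3 and 4 with constant $T$ then yield a $V$ such that

$$R_2\le\tau-f(V)+o(1),\qquad R_1+R_2\le c(V)+\tau-f(V)+o(1).$$

The required Markov relations hold exactly under the original law. Now give $X_2$ the law $p^*$. The two conditions imply $H(Y_2|V,Q)=H(Y_2|Q)=\tau$ and $H(Y_2|V,X_2,Q)=H(Z|V,Q)$. So the last two inequalities are (2c) and (2d), the inequality (2c) implies (2b), and (9) is (2a). Take limits as in Step 5. ∎

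With a constant state, this is the capacity theorem of [5]. We do not claim a strong converse for the noninjective channels in this class.

## VII. Discussion

The converses explain the size of the coordination codebook. Of its rate, $I(V_k;S_k|Q)$ is needed to follow the state, and the remainder $\rho_k$ gives the transmitter room for its message. A receiver that decodes the codebook pays for both parts. In the classes treated here, the entropy of the interference forces every code to pay as much.

Three cases remain open here. For injective Z-channels that are not masked, the bounds of Theorem 2 may differ by the amount in Remark 1. For noisy direct links, our exact results need the state at the informed pair's receiver. For two-sided interference, they need each receiver to know its own state. Without that knowledge a receiver faces a dirty multiple access problem, for which structured codes can outperform random binning [18].

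## Appendix: Proof of Lemma 2

Write $B_{ki}=(X_{ki},S_{ki})$ and $B_i=(B_{1i},\dots,B_{Ki})$. Let

$$C(U_1;\dots;U_K)=\sum_kH(U_k)-H(U_1,\dots,U_K),$$

and define its conditional version in the same way.

*Wringing.* Let $P'$ be $P$ conditioned on correct decoding, and let $\Delta=D(P'\|P)=\log(1/P_c)=o(n)$. The sequences $B_k^n$ are independent under $P$, so under $P'$ we have $C(B_1^n;\dots;B_K^n)\le\Delta$. For any $W$ and $i$, the chain rule gives

$$C(B_1^n;\dots;B_K^n|W)\ge C(B_{1i};\dots;B_{Ki}|W)+C(B_1^n;\dots;B_K^n|W,B_i).$$

Put $\gamma_n=\sqrt{(\Delta+1)/n}$, which tends to zero. Start with $W$ empty. While some $i$ has $C(B_{1i};\dots;B_{Ki}|W)>\gamma_n$, append $B_i$ to $W$. This stops after at most $\Delta/\gamma_n=o(n)$ steps, so $H(W)=o(n)$.

The nonnegative quantity

$$\log\frac1{P'(w)}+\sum_iC(B_{1i};\dots;B_{Ki}|W=w)$$

therefore has mean $o(n)$ over $w$. Fix a value $w$ at which it is $o(n)$, and let $\mathcal E$ be the event that decoding is correct and $W=w$. Then $D(\tilde P\|P)=\Delta+\log(1/P'(w))=o(n)$, which is (a). Moreover, under $\tilde P$,

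$$\sum_iC(B_{1i};\dots;B_{Ki})=o(n).\tag{18}$$

*Messages and states.* The divergence $D(\tilde P_A\|P_A)=o(n)$ equals

$$C(A_1;\dots;A_K)+\sum_k\Big\{\big[\log\lceil2^{nR_k}\rceil-H(M_k|S_k^n)\big]+\Big[\sum_iH(S_{ki})-H(S_k^n)\Big]+\sum_iD\big(\tilde P_{S_{ki}}\big\|p(s_k)\big)\Big\}.$$

Every displayed term is nonnegative and hence is $o(n)$. This proves (b). The divergence between the two laws in (d) is

$$\frac1n\sum_i\Big[C(B_{1i};\dots;B_{Ki})+\sum_kD\big(\tilde P_{S_{ki}}\big\|p(s_k)\big)\Big].$$

It is $o(1)$ by (18) and the previous display, so (d) follows from Pinsker's inequality.

*Channel outputs.* By the chain rule and (a),

$$\sum_i\tilde{\mathsf E}\log\frac1{p(Y_{ki}|B_i)}-H(Y_k^n|A)=D\big(\tilde P_{Y_k^n|A}\,\big\|\,P_{Y_k^n|A}\,\big|\,\tilde P_A\big)=o(n).$$

Each summand on the left is at least $H(Y_{ki}|B_i)$, which proves (c).

Under $P$, all output symbols are conditionally independent given $A$. Expand $D(\tilde P\|P)$ by the chain rule, taking first $A$, then the outputs of the other receivers, and then the symbols of $Y_k^n$ in forward or backward order. The terms for $Y_k^n$ sum to $o(n)$. Pinsker's and Jensen's inequalities give (e). ∎
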